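\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\calO}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\calM}{\mathcal M}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}

\title{The number of HODLR factors needed\\ for the eigenvectors of a banded matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral divide-and-conquer method of \v{S}u\v{s}njara and Kressner
[arXiv:1801.04175] returns the eigenvectors of a symmetric $n\times n$ matrix of
bandwidth $b$ as a product of about $\log n$ orthogonal factors, each a HODLR
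matrix up to permutations. We determine how far such a product can be shortened.
Let $b\le n^\alpha$ and let the accuracy be $n^{-c}$, for fixed $\alpha<1$ and
$c\ge1$, and require the product of the norms of the factors to be at most $2$.
With a fixed number $d$ of factors, the HODLR rank needed in the worst case is
$b\,(n/b)^{1/d+o(1)}$. With rank $b\log^a n$, for fixed $a>2$, the number of
factors needed in the worst case is $\Theta(\log n/\log\log n)$. For
$b\ge\log^5n$ the latter statement also holds for factors of arbitrary norm. The
main tool is a version of the Shoup--Smolensky argument that tolerates a constant
relative error.
\end{abstract}

\section{Introduction}

Let $A\in\R^{n\times n}$ be symmetric with bandwidth $b$, that is, $a_{ij}=0$ for
$|i-j|>b$. We study approximate spectral decompositions in which the matrix of
eigenvectors is kept in factored form,
\begin{equation}\label{eq:product}
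AF\approx F\Lambda,\qquad F^TF\approx I,\qquad F=F_1F_2\cdots F_d .
\end{equation}
Here $\Lambda$ is diagonal, and each $F_i$ becomes a HODLR (hierarchically
off-diagonal low-rank) matrix of rank $k$ after a permutation of its rows and a
permutation of its columns.

An eigensolver of quasilinear complexity cannot write down all entries of the
eigenvectors, and factored forms are the usual remedy. Vogel et al.~\cite{VXCB}
and Ou and Xia~\cite{OX} obtain one from the divide-and-conquer method of
Cuppen~\cite{Cuppen} and Gu and Eisenstat~\cite{GE}. \v{S}u\v{s}njara and
Kressner~\cite{SK} instead bisect the spectrum, following Nakatsukasa and
Higham~\cite{NH}. Each level of their recursion contributes one factor
to~\eqref{eq:product}, so that $d\approx\log n$. This accounts for one of the two
logarithms in their memory estimate $\calO(kn\log^2n)$. One may ask whether the
logarithmic length is caused by the recursion, and whether another method could
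manage with a few factors of comparable rank.

We show that it cannot. Let $\Gamma=\|F_1\|_2\cdots\|F_d\|_2$, which equals $1$
for orthogonal factors. For every $\xi\in(0,1)$ and $n\ge2b$ we construct a matrix
$A$ for which any decomposition~\eqref{eq:product} with accuracy $b/n$ and
$k\ge b$ satisfies
\begin{equation}\label{eq:intro}
k\ \ge\ \frac{b\,(n/b)^{(1-\xi)/d}}{C(\xi)\,\Gamma^2\log^{14}n}.
\end{equation}
If $b\ge\log^5n$, the dependence on $\Gamma$ can be removed at the price of
halving the exponent. Conversely, rank $\calO(b\,(n/b)^{1/d}\log^2(n/\epsilon))$
always suffices for accuracy $\epsilon$, with $\Gamma\le2$. For example, let
$b\approx\sqrt n$, $\epsilon=1/n$ and $\Gamma\le2$. In the worst case two factors
need rank $n^{3/4+o(1)}$, three need rank $n^{2/3+o(1)}$, and rank $b\log^3n$
requires $\Theta(\log n/\log\log n)$ factors.

We are not aware of earlier lower bounds for~\eqref{eq:product}. The closest
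results concern products of $d$ sparse matrices; see~\cite{KV} for an overview.
When the coefficients are bounded, the Fourier matrix requires
$\Omega(dn^{1+1/d})$ nonzero entries~\cite{Pudlak}; see also~\cite{Lokam}.
Arguments of this type apply to the sine transform and give $k\gtrsim n^{1/d}$ up
to logarithms. We use one of them for $b<\log^5n$. They do not detect the
bandwidth: for $b\approx\sqrt n$ they leave open that two factors of rank about
$b$ suffice. Counting parameters does not exclude this either, because $A$ has
only about $nb$ of them.

For unbounded coefficients, Shoup and Smolensky~\cite{SS} proved the bound
$\Omega(dn^{1+1/d})$ for certain algebraically generic matrices, by comparing the
dimensions of spaces spanned by products of entries. Their idea was developed
in~\cite{Raz,KV}, and it is our starting point. Our setting differs in two
respects. First, those results concern exact factorizations,
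whereas~\eqref{eq:product} is approximate. We prove that for random butterfly
matrices the dimension argument survives a relative error of $1/2$ in the
Frobenius norm. Second, our hard matrix must consist of eigenvectors of a banded
matrix. We achieve this by a chain of lossless filters.

Section~\ref{sec:format} fixes the format and the notion of accuracy. In
section~\ref{sec:butterfly} we find butterfly matrices that are hard to
approximate, and in section~\ref{sec:embedding} we place them inside eigenvector
matrices. The lower bound follows in section~\ref{sec:lower}, and the matching
upper bound in section~\ref{sec:upper}. Throughout, $\log$ denotes the logarithm
to base $2$.

\section{Eigenvector matrices in factored HODLR format}\label{sec:format}

In this section we define the admissible factorizations and record two of their
properties.

\subsection{Permuted HODLR matrices}

Let $p=2\lceil\log n\rceil$. A \emph{layout} assigns each row index and each
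column index of an $n\times n$ matrix to a leaf of the complete binary tree of
depth $p$. Leaves may remain empty, so there are $2^{2pn}$ layouts. For a node
$v$, let $\row(v)$ and $\col(v)$ be the indices assigned to the leaves of its
subtree. We write $M\in\calP_n(k)$ if $M\in\R^{n\times n}$ and, for some layout,
\[
\rank M(\row(v),\col(w))\le k\qquad
\text{whenever $v,w$ are siblings or $v=w$ is a leaf.}
\]
Different factors of~\eqref{eq:product} may use unrelated layouts.

This class contains the factors described in~\cite[section 5.3]{SK}. Apart from a
last factor with small dense diagonal blocks, these are block diagonal with blocks
$[H_1\ H_2]$, where $H_1,H_2$ are HODLR matrices with a common row partition.
Merging their columns leaf by leaf adds the two ranks, and at most $\log n$
further tree levels join the diagonal blocks. It therefore suffices that $k$ is at
least twice the largest HODLR rank and at least the size of the dense blocks.

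\begin{lemma}\label{lem:structure}
Fix a layout and consider the matrices $M\in\calP_n(k)$ with this layout.
\begin{enumerate}
\item[(i)] They lie in the image of a bilinear map on $\R^s\times\R^s$, where
$s=(p+1)kn$.
\item[(ii)] For every integer $K\ge1$ there is a sparsity pattern, depending only
on $K$ and the layout and having at most $K$ positions in each row, such that the
restriction $D$ of $M$ to this pattern satisfies $\|D\|_2\le\|M\|_2$ and
$\rank(M-D)\le4(p+1)kn/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write each block as $XY^T$, where $X,Y$ have $k$ columns. Every row and every
column of $M$ meets at most $p+1$ blocks.

(ii) Call $v$ heavy if $|\row(v)|+|\col(v)|>K$, and light otherwise. Each of the
$p+1$ levels has at most $2n/K$ heavy nodes. Let the pattern be the union of
$\row(v)\times\col(v)$ over the light nodes without a light ancestor. Up to
permutations, $D$ is a block diagonal part of $M$, so $\|D\|_2\le\|M\|_2$. The
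matrix $M-D$ consists of at most two blocks of rank at most $k$ per heavy node.
\end{proof}

Apply (ii) to each factor of $F=F_1\cdots F_d$ and let $\tilde F=D_1\cdots D_d$.
By telescoping, $F-\tilde F$ has rank at most $4d(p+1)kn/K$. Its norm is at most
$2\Gamma$. Hence
\begin{equation}\label{eq:sparsify}
\|(F-\tilde F)G\|_F^2\le 32\,\Gamma^2d(p+1)kn/K
\qquad\text{whenever }\|G\|_2\le\sqrt2 .
\end{equation}

\subsection{Approximate eigenbases}

We call $F\in\R^{n\times n}$ an \emph{$\epsilon$-eigenbasis} of $A$ if
\[
\|F^TF-I\|_2\le\epsilon,\qquad\|AF-F\Lambda\|_2\le\epsilon\|A\|_2
\]
for some real diagonal $\Lambda$. This does not determine $F$ within clusters of
eigenvalues. The next lemma absorbs the ambiguity into one more sparse factor.
Partition the columns of $\C^{n\times N\beta}$ into $N$ groups of size $\beta$,
and let $\calG$ be the set of matrices each of whose rows is supported in a single
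group.

\begin{lemma}\label{lem:exact}
Let $F$ be an $\epsilon$-eigenbasis of $A$, where $\|A\|_2\le1$ and
$\epsilon\le1/2$. Let $T=[T_1\ \cdots\ T_N]\in\C^{n\times N\beta}$ satisfy
\begin{equation}\label{eq:T}
AT_y=\lambda_yT_y,\qquad\|T_y\|_2\le1,\qquad
|\lambda_y-\lambda_{y'}|\ge2\tau>0\quad(y\ne y').
\end{equation}
Then there is $G\in\calG$ with $\|G\|_2\le\sqrt2$ and
$\|T-FG\|_F\le\frac{5\epsilon}{2\tau}\sqrt{N\beta}$.
\end{lemma}
\begin{proof}
We have $\|F\|_2\le\sqrt{3/2}<5/4$ and $\|F^{-1}\|_2\le\sqrt2$. Obtain $G_y$ from
$F^{-1}T_y$ by zeroing all rows $j$ with $|\Lambda_{jj}-\lambda_y|\ge\tau$. The
remaining rows are disjoint for different $y$. Thus $G=[G_1\ \cdots\ G_N]$ belongs
to $\calG$ and $\|G\|_2\le\sqrt2$. For a column $u$ of $T_y$, the vector
\[
(\Lambda-\lambda_yI)F^{-1}u=F^{-1}(F\Lambda-AF)F^{-1}u
\]
has norm at most $2\epsilon$. The discarded part of $F^{-1}u$ therefore has norm
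at most $2\epsilon/\tau$. Multiplying by $F$ gives the claim.
\end{proof}

\section{Butterfly matrices that are hard to approximate}\label{sec:butterfly}

\subsection{The Shoup--Smolensky dimension}

For a set $\calM$ of complex matrices of equal size, viewed as vectors, let
\[
h_t(\calM)=\dim\operatorname{span}\{M^{\otimes t}:M\in\calM\}.
\]
This is a variant of the measure from~\cite{SS}. It is subadditive under unions.
Suppose that $\calM$ lies in the image of a multilinear map on
$\C^{s_1}\times\dots\times\C^{s_r}$. Then $M^{\otimes t}$ is a combination of
fixed tensors, one for each monomial that has degree $t$ in every group of
variables. Consequently,
\begin{equation}\label{eq:ss}
h_t(\calM)\le\prod_{i=1}^r\binom{s_i+t-1}{t}
\le\prod_{i=1}^r\bigl(e\,(1+s_i/t)\bigr)^t .
\end{equation}

\subsection{A lower bound at constant relative error}

Fix integers $R\ge2$ and $m,\beta\ge1$, and set $N=R^m$. Let $[R]^l$ be the set of
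words of length $l$ over $\{1,\dots,R\}$, and let $x_{\le l}$ be the prefix of
length $l$ of a word $x$. Suppose that a unitary $\beta\times\beta$ matrix
$U(x,w)$ is given for all $x\in[R]^l$, $w\in[R]^{m+1-l}$ and $1\le l\le m$. We
define $B\in\C^{N\beta\times N\beta}$ by its blocks
\begin{equation}\label{eq:butterfly}
B(x,y)=U(x_{\le m},y_{\le1})\,U(x_{\le m-1},y_{\le2})\cdots U(x_{\le1},y_{\le m}),
\qquad x,y\in[R]^m .
\end{equation}
This is a butterfly matrix of radix $R$; compare~\cite{LYMHY}. Note that
$\|B\|_F=N\sqrt\beta$.

We choose the unitary matrices at random and show that $B^{\otimes t}$ is spread
over many dimensions. Averages of tensor powers are a familiar tool for random
quantum circuits~\cite{BHH}. Here we remove the large eigenvalues of such an
average at each of the $m$ levels separately, which reduces the analysis to a
single level.

\begin{theorem}\label{thm:butterfly}
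Let $t=N\beta^2$ and $\rho=\frac1{16}(R/64)^m$. For every set
$\calM\subset\C^{N\beta\times N\beta}$ with $h_t(\calM)<\rho^t$ there is a matrix
$B$ of the form~\eqref{eq:butterfly} such that
\[
\|B-M\|_F>\tfrac12\|B\|_F\qquad\text{for all }M\in\calM .
\]
\end{theorem}
\begin{proof}
Let the $U(x,w)$ be independent and Haar distributed. Let $\calH_l$ be the space
of block matrices with $\beta\times\beta$ blocks indexed by $[R]^l\times[R]^m$,
with the Frobenius inner product. Define $V_l:\calH_{l-1}\to\calH_l$ by
\[
(V_lX)(xa,y)=R^{-1/2}\,U(xa,y_{\le m+1-l})\,X(x,y),
\qquad x\in[R]^{l-1},\ a\in[R].
\]
The maps $V_1,\dots,V_m$ are independent isometries. Let $\psi_0\in\calH_0$ have
all blocks equal to $(N\beta)^{-1/2}I$, and set $\psi_l=V_l\psi_{l-1}$. Each block
of the unit vector $\psi_l$ is $(R^lN\beta)^{-1/2}$ times a unitary matrix, and
$\psi_m=B/\|B\|_F$.

\emph{Step 1: one level.} Consider the deterministic positive semidefinite
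operator $\Omega_l=\E\,(V_lV_l^*)^{\otimes t}$ on $\calH_l^{\otimes t}$. We claim
that every realization of $\psi_l$ satisfies
\begin{equation}\label{eq:overlap}
\langle\psi_l^{\otimes t},\Omega_l\psi_l^{\otimes t}\rangle\le(4/R)^t .
\end{equation}
Fix the realization. The left-hand side equals $\E\|\hat V^*\psi_l\|^{2t}$, where
$\hat V$ is formed like $V_l$ from new Haar matrices $\hat U$. Each
$w\in[R]^{m+1-l}$ is a prefix of $R^{l-1}$ words $y$, and therefore
\begin{equation}\label{eq:haar}
\|\hat V^*\psi_l\|^2=\frac1{R^2N\beta}\sum_{x,w}
\Bigl\|\sum_{a=1}^RW_{x,w,a}\Bigr\|_F^2,
\qquad W_{x,w,a}=\hat U(xa,w)^*U(xa,w).
\end{equation}
The outer sum runs over the $N$ pairs in $[R]^{l-1}\times[R]^{m+1-l}$, and the
$W_{x,w,a}$ are independent Haar matrices.

We compare them with Gaussian matrices. Let $Z\in\C^{\beta\times\beta}$ have
independent centered complex Gaussian entries of variance $1/\beta$. In the polar
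decomposition $Z=W|Z|$, the factor $W$ is Haar distributed and independent of
$|Z|$. By unitary invariance, $\E|Z|=(\E\sigma)I$, where $\sigma$ is a uniformly
chosen singular value of $Z$. Since $\E\sigma^2=1$ and $\E\sigma^4=2$, H\"older's
inequality gives $\E\sigma\ge2^{-1/2}$. Now $\E[Z\mid W]=(\E\sigma)W$. By Jensen's
inequality, the $t$th moment of~\eqref{eq:haar} is thus at most $2^t$ times the
same moment with independent copies of $Z$ in place of the $W_{x,w,a}$.

After this replacement, \eqref{eq:haar} is distributed as $\gamma/(Rt)$, where
$\gamma$ is a sum of $t=N\beta^2$ independent exponential variables of mean one.
As $\E\gamma^t=t(t+1)\cdots(2t-1)\le(2t)^t$, the claim~\eqref{eq:overlap} follows.

\emph{Step 2: truncation.} Let $P_l$ be the spectral projector of $\Omega_l$ for
the eigenvalues not exceeding $(64/R)^t$. By~\eqref{eq:overlap}, we always have
$\|(I-P_l)\psi_l^{\otimes t}\|\le4^{-t}$. Define
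\[
g_0=\psi_0^{\otimes t},\qquad g_l=P_lV_l^{\otimes t}g_{l-1}.
\]
The identity
$\psi_l^{\otimes t}-g_l=(I-P_l)\psi_l^{\otimes t}
+P_lV_l^{\otimes t}(\psi_{l-1}^{\otimes t}-g_{l-1})$
shows that
\begin{equation}\label{eq:close}
\|\psi_m^{\otimes t}-g_m\|\le m4^{-t}.
\end{equation}
Moreover, $V_l$ is independent of $g_{l-1}$. If
$\E\,g_{l-1}g_{l-1}^*\preceq\mu I$, it follows that
$\E\,g_lg_l^*\preceq\mu P_l\Omega_lP_l\preceq\mu(64/R)^tI$. Starting from
$g_0g_0^*\preceq I$, we arrive at
\begin{equation}\label{eq:spread}
\E\,g_mg_m^*\preceq(64/R)^{mt}I .
\end{equation}

\emph{Step 3: choice of $B$.} Let $\Pi$ be the orthogonal projector onto the span
of $\{M^{\otimes t}:M\in\calM\}$. By~\eqref{eq:spread},
$\E\|\Pi g_m\|^2\le h_t(\calM)(64/R)^{mt}<16^{-t}$. Fix a realization with
$\|\Pi g_m\|<4^{-t}$. Then~\eqref{eq:close} and $t\ge m$ give
$\|\Pi\psi_m^{\otimes t}\|<(m+1)4^{-t}\le2^{-t}$. For every nonzero $M\in\calM$
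this implies $|\langle M,\psi_m\rangle|^t<2^{-t}\|M\|_F^t$. Hence the distance
from $\psi_m$ to the line $\C M$ exceeds $\sqrt3/2$, which proves the assertion.
For $M=0$ it is trivial.
\end{proof}

\section{Embedding into the eigenvectors of a banded matrix}\label{sec:embedding}

This section realizes any matrix~\eqref{eq:butterfly}, approximately and up to
scalar factors, as a submatrix of the eigenvectors of a banded matrix. The word
$y$ will select an eigenvalue, and the word $x$ a position along the band.

\subsection{Lossless filters}

An \emph{elementary filter} is a $2\beta\times2\beta$ matrix polynomial
$E(z)=W(I-P+zP)$, where $W$ is unitary and $P$ is an orthogonal projector. It is
unitary for $|z|=1$. Its \emph{reverse} $zE(z)^{-1}$ is again an elementary
filter, with $W^*$ and $W(I-P)W^*$ in place of $W$ and $P$. Let
$J=[I\ \ 0]^T\in\R^{2\beta\times\beta}$. The following fact is standard in the
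theory of filter banks~\cite{Vaid}.

\begin{lemma}\label{lem:filter}
Let $q\ge1$, and let $f$ be a $\beta\times\beta$ matrix polynomial of degree at
most $q$ with $\|f(z)\|_2\le1$ for $|z|=1$. Then $f=J^TSJ$ for a product $S$ of
exactly $q$ elementary filters.
\end{lemma}
\begin{proof}
By the matrix Fej\'er--Riesz theorem~\cite{Rosenblum}, the positive semidefinite
trigonometric polynomial $I-f^*f$ equals $g^*g$ on the unit circle, for a
$\beta\times\beta$ polynomial $g$ of degree at most $q$. Stacking $f$ on $g$ gives
$\phi=\sum_{j=0}^q\phi_jz^j$ with $\phi^*\phi=I$ on the circle. In particular,
$\phi_0^*\phi_q=0$. If $P$ projects onto the range of $\phi_q$, then
$(I-P+zP)^{-1}\phi$ is a polynomial of degree at most $q-1$, and it is still
isometric on the circle. After $q$ steps we reach a constant isometry $WJ$ with
$W$ unitary. The matrix $W$ can be absorbed into the adjacent filter.
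\end{proof}

\subsection{Construction of the banded matrix}

\begin{theorem}\label{thm:embedding}
Let $L=8000m^4RN$ and $n\ge8\beta L$. There is a linear map
$\Phi:\C^{n\times N\beta}\to\C^{N\beta\times N\beta}$, depending only on
$n,R,m,\beta$ and satisfying $\|\Phi(X)\|_F\le2\sqrt L\,\|X\|_F$, with the
following property. For every $B$ of the form~\eqref{eq:butterfly} there are a
symmetric $A\in\R^{n\times n}$, of bandwidth at most $24\beta$ and norm at most
$1$, and a matrix $T$ satisfying~\eqref{eq:T} with $\tau=1/(10N)$, such that
\[
\|\Phi(T)-B\|_F\le\tfrac14\|B\|_F .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: eigenvalues.} Start from the interval $\Theta_\emptyset=[1,2]$. For
a word $w$ of length less than $m$, split $\Theta_w$ into $R$ equal parts
$\hat\Theta_{wa}$. Let $\Theta_{wa}$ be the concentric subinterval of
$\hat\Theta_{wa}$ of relative length $1-1/(2m)$. For $w\in[R]^j$, $1\le j\le m$,
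both $\Theta_w$ and $\hat\Theta_w$ have length at least $R^{-j}/2$. Hence
$\Theta_w$ has distance at least $\delta_j=R^{-j}/(8m)$ from the complement of
$\hat\Theta_w$.

For $y\in[R]^m$, let $\theta_y$ be an integer multiple of $4\pi/(3L)$ nearest to
the midpoint of $\Theta_y$. It is within $1/(8N)$ of this midpoint. Thus
$\theta_y\in\Theta_y$, and different $\theta_y$ are at least $1/(4N)$ apart. Set
$z_y=\exp(\mathrm i\theta_y)$ and $\lambda_y=\cos\theta_y$. Since
$\sin\theta>4/5$ on $[1,2]$,
\[
z_y^{3L/2}=1,\qquad|\lambda_y-\lambda_{y'}|\ge1/(5N)\quad(y\ne y').
\]

\emph{Step 2: one filter for each word.} Let $x\in[R]^l$ with $1\le l\le m$, and
put $j=m+1-l$ and $q_l=2000m^3R^j$. Consider the $2\pi$-periodic function that
equals $U(x,w)$ on $\hat\Theta_w$, for $w\in[R]^j$, and vanishes on the rest of
the period. Its Fej\'er mean $f_x$ of degree $q_l$ has norm at most $1$. The
normalized Fej\'er kernel has mass at most $\pi/(q_l\delta_j)$ outside
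$[-\delta_j,\delta_j]$, and so
\[
\|f_x(\theta_y)-U(x,y_{\le j})\|_2\le\frac{2\pi}{q_l\delta_j}\le\frac1{32m^2}.
\]
Lemma~\ref{lem:filter} yields a product $S_x$ of $2q_l$ elementary filters with
$J^TS_x(z)J=z^{q_l}f_x(\theta)$ for $z=\exp(\mathrm i\theta)$. Applying
$\|u-v\|_2^2=2-2\operatorname{Re}u^*v$ to unit vectors, we obtain
\begin{equation}\label{eq:filtererror}
\|S_x(z_y)J-z_y^{q_l}J\,U(x,y_{\le j})\|_2\le\frac1{4m}.
\end{equation}

\emph{Step 3: arranging the filters in a chain.} Traverse the tree of words of
length at most $m$ in depth-first order and build a list $E_1,E_2,\dots$ as
follows. On entering a nonempty word $x$, append the elementary factors of $S_x$,
from right to left. On leaving $x$, append their reverses in the opposite order.
The length of the list is $\sum_{l=1}^m4q_lR^l=L$. The filters of a completed
subtree cancel up to a power of $z$. Therefore
\begin{equation}\label{eq:chain}
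E_L\cdots E_1=z^{L/2}I,\qquad
E_{j(x)}\cdots E_1=z^{a(x)}S_{x_{\le m}}\cdots S_{x_{\le1}}\quad(x\in[R]^m),
\end{equation}
where $j(x)$ is the length of the list just after entering the leaf $x$. The
integers $j(x)$ and $a(x)$ do not depend on $B$.

\emph{Step 4: the matrix.} Write $E_j=W_j(I-P_j+zP_j)$. To each site
$j\in\mathbb Z/L\mathbb Z$ we attach two vectors $u_j,v_j\in\C^{2\beta}$. Define
the linear map $\mathcal U:(u_j,v_j)_j\mapsto(u_j',v_j')_j$ by
\[
u_j'=W_j\bigl((I-P_j)u_{j-1}+P_jv_j\bigr),\qquad
v_j'=P_ju_{j-1}+(I-P_j)v_j .
\]
Each map $(u_{j-1},v_j)\mapsto(u_j',v_j')$ is unitary, and hence so is
$\mathcal U$. Let $\Psi_y$ be the matrix with $\beta$ columns whose components are
\[
u_0=J,\qquad u_j=z_yE_j(z_y)u_{j-1},\qquad v_j=z_yP_ju_{j-1}.
\]
This is consistent around the cycle, because~\eqref{eq:chain} gives
$u_L=z_y^{3L/2}u_0=u_0$. Substitution shows that
$\mathcal U\Psi_y=z_y^{-1}\Psi_y$, and clearly $\|\Psi_y\|_2^2\le2L$. The
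Hermitian matrix $H=(\mathcal U+\mathcal U^*)/2$ thus satisfies $\|H\|_2\le1$ and
$H\Psi_y=\lambda_y\Psi_y$.

The matrix $H$ couples each site only to itself and its cyclic neighbors. In the
ordering $1,L,2,L-1,\dots$, neighbors are at most two places apart. Replace each
entry $h$ of $H$ by
$\left[\begin{smallmatrix}\operatorname{Re}h&-\operatorname{Im}h\\
\operatorname{Im}h&\operatorname{Re}h\end{smallmatrix}\right]$.
This gives a real symmetric matrix $A$ of the same norm. It has $8\beta$ rows per
site and hence bandwidth at most $24\beta$. The matrices
\[
T_y=\frac1{2\sqrt L}\,\Psi_y\otimes\begin{bmatrix}1\\-\mathrm i\end{bmatrix}
\]
satisfy~\eqref{eq:T}. We pad $A$ and $T_y$ with zeros to reach size $n$.

For each leaf $x$, a fixed set of $\beta$ rows of $2\sqrt L\,T_y$ equals
$J^Tu_{j(x)}$. By~\eqref{eq:chain} and $m$ applications
of~\eqref{eq:filtererror},
\[
\|\omega(x,y)J^Tu_{j(x)}-B(x,y)\|_2\le\tfrac14,\qquad
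\omega(x,y)=z_y^{-j(x)-a(x)-q_1-\dots-q_m}.
\]
Let $\Phi$ extract these rows and multiply block $(x,y)$ by
$2\sqrt L\,\omega(x,y)$. This map does not depend on $B$ and has the stated
properties.
\end{proof}

\section{Lower bound on the number of factors}\label{sec:lower}

We now combine the preceding results. Note that in the following theorem a single
matrix $A$ serves for all $d$, all $k$ and all layouts.

\begin{theorem}\label{thm:lower}
For every $\xi\in(0,1)$ there is a constant $C$ such that, for all $b\ge1$ and
$n\ge2b$, some symmetric $A\in\R^{n\times n}$ of bandwidth at most $b$ has the
following property. Let $k\ge b$ and $F_1,\dots,F_d\in\calP_n(k)$, and suppose
that $F=F_1\cdots F_d$ is a $(b/n)$-eigenbasis of $A$. Then, with
$\Gamma=\|F_1\|_2\cdots\|F_d\|_2$,
\begin{equation}\label{eq:bounded}
k\ge\frac{b\,(n/b)^{(1-\xi)/d}}{C\,\Gamma^2\log^{14}n}.
\end{equation}
If $b\ge\log^5n$, then also, regardless of $\Gamma$,
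\begin{equation}\label{eq:unbounded}
k\ge\frac{b\,(n/b)^{(1-\xi)/(2d)}}{C\log^5n}.
\end{equation}
\end{theorem}
\begin{proof}
All constants in this proof depend only on $\xi$. Put $\nu=n/b$. Since $k\ge b$
and $\Gamma^2\ge\|F\|_2^2\ge1/2$, both bounds are trivial if $d>\log n$ or if
$\nu$ is bounded by a constant. We thus assume that $d\le\log n$ and that $\nu$,
and with it $n$, is sufficiently large.

\medskip\noindent\emph{Case 1: $b\ge\log^5n$.}
Fix an integer $R$ with $R^{\xi/2}\ge64$; in particular $R\ge4096$. Let
$\beta=\lfloor b/24\rfloor\ge b/48$, and let $m$ be the largest integer for which
$L=8000m^4R^{m+1}$ satisfies $8\beta L\le n$. Then $n<128R\beta L$. With $N$, $t$
and $\rho$ as in section~\ref{sec:butterfly}, it follows that
\[
L=\Theta(\nu),\qquad N=\Theta(\nu/m^4),\qquad m\le\log\nu,\qquad
t=\Theta(nb/m^4)=\Omega(n\log n).
\]
Because $\rho\ge N^{1-\xi/2}/16$ and $\nu$ is large,
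\begin{equation}\label{eq:rho}
\rho/2\ge m^4\nu^{1-\xi}.
\end{equation}

Take $\Phi$ from Theorem~\ref{thm:embedding}. For $k,K\ge b$ define
\begin{align*}
\calM_{d,k}&=\{\Phi(F_1\cdots F_dG):F_i\in\calP_n(k),\ G\in\calG\},\\
\calM'_{d,K}&=\{\Phi(D_1\cdots D_dG):D_i\in\mathcal D_K,\ G\in\calG\},
\end{align*}
where $\mathcal D_K$ consists of the matrices supported on a pattern from
Lemma~\ref{lem:structure}(ii), for some layout. There are $2^{2pn}$ layouts for
each factor and $N^n$ patterns for $G$. Both numbers are $2^{\calO(t)}$. Once
these choices are made, $G$ has $n\beta=\calO(m^4t)$ free entries, each $D_i$ has
at most $nK$, and each $F_i$ is bilinear in two groups of $(p+1)kn$ variables.
Now~\eqref{eq:ss}, subadditivity and $n/t=\calO(b^{-1}\log^4n)$ give
\begin{equation}\label{eq:dims}
h_t(\calM_{d,k})^{1/t}\le m^4\Bigl(C_1\frac kb\log^5n\Bigr)^{2d},\qquad
h_t(\calM'_{d,K})^{1/t}\le m^4\Bigl(C_1\frac Kb\log^4n\Bigr)^{d}
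\end{equation}
for a constant $C_1$.

Call one of these sets \emph{small} if its dimension $h_t$ is at most
$(\rho/2)^t$. The sets no longer change once $k\ge n$ or $K\ge2n$, so there are at
most $3n\log n<2^t$ different ones with $d\le\log n$. Theorem~\ref{thm:butterfly}
therefore applies to the union of the small sets. Let $B$ be the matrix it
provides, and let $A$ and $T$ be obtained from $B$ by
Theorem~\ref{thm:embedding}.

Now let $F$ be as in the statement. We apply Lemma~\ref{lem:exact} with
$\epsilon=b/n\le6/L$ and $\tau=1/(10N)$. It yields $G\in\calG$ with
$\|G\|_2\le\sqrt2$ and
\[
\|\Phi(T-FG)\|_F\le2\sqrt L\cdot\frac{150N}{L}\sqrt{N\beta}
=300\sqrt{N/L}\,\|B\|_F\le\tfrac18\|B\|_F .
\]
Hence $\|B-\Phi(FG)\|_F\le\frac38\|B\|_F$, and $\calM_{d,k}$ cannot be small.
By~\eqref{eq:rho} and~\eqref{eq:dims}, we get
$(C_1(k/b)\log^5n)^{2d}\ge\nu^{1-\xi}$, which is~\eqref{eq:unbounded}.

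To prove~\eqref{eq:bounded}, choose
\[
K=\Bigl\lceil2^{13}\,\Gamma^2d(p+1)k\,\frac{nL}{N^2\beta}\Bigr\rceil .
\]
Then $K\ge b$. Since $nL/(N^2\beta)=\calO(m^8)$, we also have
$K=\calO(\Gamma^2k\log^{10}n)$. By~\eqref{eq:sparsify},
$\|\Phi((F-\tilde F)G)\|_F^2\le N^2\beta/64$. Thus
$\|B-\Phi(\tilde FG)\|_F\le\frac12\|B\|_F$, and $\calM'_{d,K}$ is not small
either. This gives $(C_1(K/b)\log^4n)^d\ge\nu^{1-\xi}$ and
hence~\eqref{eq:bounded}.

\medskip\noindent\emph{Case 2: $b<\log^5n$.}
Here an argument in the spirit of~\cite{Lokam} suffices. Let $A$ be tridiagonal
with zero diagonal and off-diagonal entries $1/2$. Its eigenvalues are
$\cos(j\pi/(n+1))$, and the entries of its unit eigenvectors have modulus at most
$\sqrt{2/n}$. Let $T$ consist of the eigenvectors for which $j$ is a multiple of
$10b$ and $j\pi/(n+1)\in[1,2]$. There are $N\ge\nu/40$ of them,
and~\eqref{eq:T} holds with $\beta=1$ and $\tau=10b/n$.

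Lemma~\ref{lem:exact} gives $G\in\calG$ with $\|T-FG\|_F\le\sqrt N/4$. With
\[
K=\lceil512\,\Gamma^2d(p+1)kn/N\rceil=\calO(\Gamma^2kb\log^2n),
\]
we conclude from~\eqref{eq:sparsify} that $\|T-\tilde FG\|_F^2\le N/4$. On the
other hand, $\tilde FG$ has at most $K^d$ nonzero entries in each row, so
$\|T-\tilde FG\|_F^2\ge N-2K^d$. Therefore $K^d\ge3N/8\ge\nu/110$. Together with
$b^2<\log^{10}n$, this implies~\eqref{eq:bounded}.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

The exponent $1/d$ is attained by a multiway variant of the classical
divide-and-conquer method~\cite{Cuppen,GE,VXCB}. To bound the ranks we use a
result of Beckermann and Townsend~\cite[Theorem 2.1 and Corollary 3.2]{BT}. Let
$\Delta_1,\Delta_2$ be symmetric, one with spectrum in $[-a_2,-a_1]$ and the other
with spectrum in $[a_1,a_2]$, where $0<a_1<a_2$. If $\Delta_1Y-Y\Delta_2$ has rank
at most $q$, then the singular values of $Y$ satisfy
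\begin{equation}\label{eq:bt}
\sigma_{1+qs}(Y)\le4\exp\bigl(-\pi^2s/\ln(4a_2/a_1)\bigr)\|Y\|_2,
\qquad s=1,2,\dots
\end{equation}

\begin{theorem}\label{thm:upper}
Let $A\in\R^{n\times n}$ be symmetric with bandwidth $b$, where $1\le b\le n/2$,
and let $d\ge1$ and $0<\epsilon\le1/2$. Then $A$ has an $\epsilon$-eigenbasis
$F_1\cdots F_d$ with $\Gamma\le2$ and $F_i\in\calP_n(k)$, where
\[
k=\calO\bigl(b\,(n/b)^{1/d}\log^2(n/\epsilon)\bigr)
\]
with an absolute constant. No assumption on spectral gaps is needed.
\end{theorem}
\begin{proof}
We may assume that $\|A\|_2=1$. We may also assume that $d\le\lceil\log n\rceil$,
because beyond this value $(n/b)^{1/d}\le2$ and identity factors can be appended.
Set $r=\lceil(n/b)^{1/d}\rceil$, $q=2br$ and $\eta=\epsilon/(100n^2)$. Let $A_j$
be the block diagonal part of $A$ with consecutive blocks of size $br^j$, the last
one possibly smaller. Then $\|A_j\|_2\le1$ and $A_d=A$. Within each block of
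$A_j$, the difference $A_j-A_{j-1}$ has at most $q$ nonzero rows.

We construct orthogonal matrices $X_j$, with the block structure of $A_j$, and
diagonal matrices $\Lambda_j$ such that $Q_j=X_1\cdots X_j$ satisfies
\begin{equation}\label{eq:induction}
\|Q_j^TA_jQ_j-\Lambda_j\|_2\le(j-1)\eta .
\end{equation}
Let $X_1$ diagonalize the blocks of $A_1$, and put $F_1=X_1\in\calP_n(br)$. For
$j\ge2$, consider one block of $A_j$. Sort the corresponding entries of
$\Lambda_{j-1}$ increasingly by a permutation $\Pi$, and add $i\eta/n$ to the
$i$th entry. This gives a diagonal matrix $\Delta$ with entries $\delta_i$ such
that $\delta_{i+1}-\delta_i\ge\eta/n$. Let $Z$ be the corresponding block of
$Q_{j-1}^T(A_j-A_{j-1})Q_{j-1}$, permuted in the same way. Take a spectral
decomposition $(\Delta+Z)Y=Y\Lambda$ with increasingly ordered eigenvalues
$\lambda_i$. Using $\Pi Y$ and $\Lambda$ as the blocks of $X_j$ and $\Lambda_j$
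establishes~\eqref{eq:induction}. Both $\Delta$ and $\Lambda$ have norm at most
$2$.

The matrix $\Delta Y-Y\Lambda=-ZY$ has rank at most $q$. By interlacing,
$\lambda_{i-q}\le\delta_i$ and $\lambda_{i+q+1}\ge\delta_{i+1}$ whenever these
indices exist. Consider the submatrix of $Y$ with rows $\le i$ and columns $>i+q$,
and the one with rows $>i$ and columns $\le i-q$. After a shift by
$(\delta_i+\delta_{i+1})/2$, the bound~\eqref{eq:bt} applies to both, with
$a_1=\eta/(2n)$ and $a_2=4$. Restoring the $q$ omitted columns, we find that the
two off-diagonal blocks of $Y$ at any cut are within $\eta$ of matrices of rank
$k=\calO(q\log^2(n/\eta))$. The same holds for the direct sum of all $Y$, since a
cut passes through at most one of them.

Bisect the indices of this direct sum recursively and truncate the off-diagonal
blocks to rank $k$. Each of the $\lceil\log n\rceil$ levels contributes an error
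of at most $\eta$. Restoring the permutations gives $F_j\in\calP_n(k)$ with
$\|F_j-X_j\|_2\le n\eta$. For $F=F_1\cdots F_d$, both $\Gamma-1$ and
$\|F-Q_d\|_2$ are at most $(1+n\eta)^d-1\le\epsilon/50$. Hence
$\|F^TF-I\|_2\le3\epsilon/50$, and~\eqref{eq:induction} yields
$\|AF-F\Lambda_d\|_2\le d\eta+3\epsilon/50\le\epsilon$.
\end{proof}

\begin{corollary}
Fix $\alpha<1$ and $c\ge1$. Let $n\to\infty$ with $1\le b\le n^\alpha$, and
consider $n^{-c}$-eigenbases $F_1\cdots F_d$ with $F_i\in\calP_n(k)$ and
$\Gamma\le2$.
\begin{enumerate}
\item[(i)] For fixed $d$, the smallest $k$ that suffices for all symmetric
matrices of bandwidth $b$ is $b\,(n/b)^{1/d+o(1)}$.
\item[(ii)] For $k=\lceil b\log^an\rceil$ with fixed $a>2$, the smallest $d$ that
suffices for all these matrices is $\Theta(\log n/\log\log n)$. If $b\ge\log^5n$,
this also holds without the restriction on $\Gamma$.
\end{enumerate}
\end{corollary}
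\begin{proof}
We have $n^{-c}\le b/n$ and $\log(n/b)=\Theta(\log n)$. Part (i) follows from
Theorem~\ref{thm:upper} and from~\eqref{eq:bounded}, applied with rank
$\max\{k,b\}$ and arbitrarily small $\xi$. In part (ii),
Theorem~\ref{thm:upper} applies as soon as $(n/b)^{1/d}\le\log^{(a-2)/2}n$ and $n$
is large. Conversely, each of~\eqref{eq:bounded} and~\eqref{eq:unbounded}, with
$\xi=1/2$, forces $(n/b)^{1/d}\le\log^{\calO(1)}n$.
\end{proof}

\section{Conclusion}

For $b\le n^\alpha$, polynomial accuracy and ranks $b\log^an$ with $a>2$, the
number of orthogonal factors used in~\cite{SK} is within a factor
$\calO(\log\log n)$ of the worst-case optimum. A fixed number $d$ of nearly
orthogonal factors is possible, but it raises the rank to $b\,(n/b)^{1/d+o(1)}$.

These statements are asymptotic, and we have not tried to optimize constants or
powers of logarithms. They concern the existence of factorizations with a uniform
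rank bound, not the cost of computing them. For factors of arbitrary norm, two
questions remain open: whether the exponent $1/(2d)$ in~\eqref{eq:unbounded} can
be raised to $1/d$, and whether the condition $b\ge\log^5n$ can be dropped.

\end{document}
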